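# Two registers suffice: the memory cost of optimal overlap estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The overlap of two unknown pure states is estimated best by a collective measurement on all the available copies. The swap test holds only two copies at a time, and its error is larger by a factor that diverges at small overlap. We ask how many copies have to be held at once. At leading order the answer is two: in every dimension, controlled swaps on two data registers, assisted by logarithmically many qubits, attain the optimal mean square error with its exact constant. We also determine how memory enters at the next order. With $N$ copies of each state, a circuit that holds $S\lesssim\sqrt N$ copies at a time and acts on them through permutations has an excess error of order at least $(SN)^{-4/3}$. This bound is attained within a factor $\log N$ once $S\gtrsim\log N$, and its exponent is approached with constant $S$. It follows from the conservation of angular momentum, which forces the discarded copies to carry information away.

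*Introduction.—* Suppose that $N$ copies of $|\psi\rangle$ and $M\ge N$ copies of $|\phi\rangle$ are given, both unknown pure states in dimension $d$. Fanizza, Rosati, Skotiniotis, Calsamiglia and Giovannetti [1] proved that the overlap $c=|\langle\psi|\phi\rangle|^2$ is estimated best by weak Schur sampling on all $N+M$ systems. To leading order, the resulting mean square error (MSE) is the quantum Cramér–Rao bound [1,2]

$$v_{\rm op}(c)=c(1-c)\Big(\frac1N+\frac1M\Big).\tag{1}$$

For $M=N$, repeated swap tests [3] give $(1-c^2)/N$. As a compromise, Ref. [1] proposed measuring groups of as many copies as the hardware can hold. Any fixed group size leaves a gap to Eq. (1), which suggests that optimal precision needs a growing number of data registers.

Later work has addressed the resources in several ways. Measurements on single copies need $\Omega(\sqrt d)$ samples [4], and the benefit of a few qubits of memory or communication has been studied in Refs. [5,6]. Schur sampling can be performed on a stream, with a memory that grows at least linearly in $d$ [7]. It can also be assembled from swap tests or controlled swaps if the copies remain available [8,9]. Wang and Zhang [10] used density matrix exponentiation [11], which consumes copies one at a time, to estimate $\sqrt c$ with the optimal number of samples up to a constant factor. To our knowledge, no strategy with a bounded number of registers was known to reach Eq. (1) uniformly in $d$.

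Here we show that the two registers of the swap test are enough. We then find the correction to Eq. (1) caused by a finite memory.

*Machines with $S$ registers.—* A machine is a fixed sequence of operations of three kinds. It can load a fresh copy, discard a qudit, or apply a unitary gate $\sum_\sigma A_\sigma\otimes U_\sigma$. Here $U_\sigma$ permutes the qudits currently held and $A_\sigma$ acts on an ancilla. Controlled swaps and arbitrary ancilla gates are examples. At most $S$ qudits are held at any time, and the estimate is obtained by measuring the ancilla at the end. Intermediate measurements that control later gates are included, since they can be deferred. The order in which the two kinds of copies are loaded is arbitrary but fixed in advance.

The swap test and weak Schur sampling are both machines of this kind. A machine does not depend on $d$, and all its qudits stay in the span of $|\psi\rangle$ and $|\phi\rangle$. Its MSE is therefore a function $v(c)$ of the overlap alone. With $S=1$ it learns nothing.

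To compare machines beyond leading order we set $M=N$, fix a closed interval $I\subset(0,1)$ of positive length, and define the smallest excess error

$$\Delta(S,N)=\inf_{\text{machines}}\ \max_{c\in I}\,\big[v(c)-v_{\rm op}(c)\big].\tag{2}$$

All the results below are proved in the Supplemental Material (SM).

*Two registers.—* Our first result is a machine with $S=2$ such that, for all $c\in[0,1]$ and $M\geq N$,

$$v(c)\le v_{\rm op}(c)+O(N^{-6/5}).\tag{3}$$

Its only gates on the data are at most $2N+M$ controlled swaps, and it needs $O(\log M)$ ancilla qubits.

Divide the copies into long blocks, each consisting of $a$ copies of $|\psi\rangle$ followed by $b$ copies of $|\phi\rangle$. Let $|\Phi\rangle$ be the state of a block, and let $F_{ij}$ swap the $i$th copy of the first kind with the $j$th of the second. The average $X$ of the $F_{ij}$ has mean $c$ and nearly optimal variance [2]. We would like to add up $X$ over the blocks without storing any block.

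One register holds a spare copy of $|\phi\rangle$, and the stream passes through the other. To apply a partial swap to positions $i$ and $j$, the machine applies it to copy $i$ and the spare, and later exchanges the spare with copy $j$. The spare then ends in the state $|\phi\rangle$ whatever $i$ and $j$ were, so the choice can be made in superposition. Controlled by a pointer variable $\mu$ in the ancilla, the machine produces a state proportional to

$$|{\rm idle}\rangle|\Phi\rangle+\sqrt{\frac\lambda2}\Big[\sqrt{1-\mu^2}\,|{\rm blank}\rangle+\frac1{\sqrt{ab}}\sum_{i,j}|ij\rangle\,({\rm i}\mu+F_{ij})\Big]|\Phi\rangle ,\tag{4}$$

with $\lambda$ small.

The large fluctuations of the individual swaps appear only in the components orthogonal to $\sum|ij\rangle$. Those components do not depend on $\mu$, so they do not dephase the pointer. Along $\sum|ij\rangle$ the data enter only through ${\rm i}\mu+X$. After a suitable ancilla rotation, the pointer receives a small shift whose noise is essentially that of $X$. The shifts from all the blocks accumulate coherently and are read out once.

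Comparing one register with many copies through a superposition of permutations is an idea of Ref. [12]. Protecting a small phase against detectable errors is the principle of error-corrected metrology [13].

*Cost of a finite memory.—* There is a constant $\alpha>0$, depending only on $I$, such that

$$\Delta(S,N)\ge\alpha\,(SN)^{-4/3}\qquad\text{for }S\le\alpha\sqrt N,\tag{5}$$

however large the ancilla is. The same scaling bounds the local MSE of unbiased estimators and, at fixed $d$, the global MSE of Ref. [1] for Haar-random states.

The exponent can be understood as follows. The overlap is conjugate to the angle by which both Bloch vectors are rotated about their bisector. Any information on this angle that remains in the discarded copies is subtracted from the machine's information on $c$. However, a stretch of $\ell$ discarded copies has the same total spin as the corresponding inputs, up to $O(S)$, and the anisotropic fluctuations of this spin reveal the angle. All the stretches together determine it to within $\sqrt{\ell/N}$, while the machine can distort it by about $S^2/\ell$. The two errors balance at $\ell\sim(S^4N)^{1/3}$, and a fraction $1/\ell$ of the Fisher information is lost.

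This is a limitation of Wigner–Araki–Yanase type [14], although the quantity being estimated is itself rotationally invariant.

*More registers.—* With more spare copies, Eq. (4) can be replaced by a superposition of sequences of up to $r$ partial swaps, with Poisson weights for the length. Poisson sequences of finite-angle gates have been used for Hamiltonian simulation in Ref. [15]. For each fixed $r$ we obtain

$$\Delta(4r+2,N)=O\big(N^{-\frac43+\frac2{9r+6}}\big).\tag{6}$$

Hence $4/3$ is the supremum of the exponents achievable with bounded memory.

Storing the spares directly limits $r$ to order $S$, which does not match the dependence on $S$ in Eq. (5). What the registers actually restrict is the total spin of the memory, because multiplicity spaces can be kept in the ancilla, as in gate superreplication [16]. We balance the spin of the spares against a reference frame with the opposite spin. Only fluctuations of order $\sqrt{r\log N}$ remain, so $r$ can be of order $S^2/\log N$. This gives

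$$\Delta(S,N)\le C\,(SN)^{-4/3}\log N\qquad\text{for }C\log N\le S\le\sqrt N,\tag{7}$$

with $C$ depending only on $I$.

*Comparison of the strategies.—* Table I collects the results for $M=N$. For large $N$, two registers outperform groups of any fixed size. The full collective measurement has excess $O(N^{-2})$. Up to logarithmic factors, $\sqrt N$ registers are necessary and sufficient to match it, whereas the group strategy needs order $N$. The SM shows that the limitation on groups persists even if a quantum ancilla links them, so carrying data from one block to the next is essential.

| Strategy | Data registers | Excess MSE |
|---|---|---|
| Swap test [3] | $2$ | $(1-c)^2/N$ |
| Separate groups [1] | $S\ll N$ | $\Theta\big((SN)^{-1}\big)$ |
| Collective measurement [1,2] | $2N$ | $O(N^{-2})$ |
| Eq. (3) | $2$ | $O(N^{-6/5})$ |
| Eq. (6) | $4r+2$ | $O\big(N^{-4/3+2/(9r+6)}\big)$ |
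| Best machine, Eqs. (5) and (7) | $\log N\lesssim S\lesssim\sqrt N$ | $(SN)^{-4/3}$, within $O(\log N)$ |

**Table I.** Excess over $2c(1-c)/N$ with $N$ copies of each state.

*Conclusions.—* At leading order, the advantage of the collective measurement over the swap test requires no additional data register. Memory determines the next order through the law $(SN)^{-4/3}$.

We have not removed the logarithm in Eq. (7), nor found the exponent for a given constant $S$. For $S=2$ it lies between $6/5$ and $4/3$. The lower bound concerns the machines defined above and does not cover gates that address a basis of the qudits. The constructions assume ideal gates. We have not bounded the number of ancilla gates, or the ancilla size needed for Eq. (7).

---

# SUPPLEMENTAL MATERIAL

## I. One round

This section defines the operation applied to a block, computes its dependence on the pointer, and implements it on a stream.

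Let $|\Phi\rangle=|\psi\rangle^{\otimes a}|\phi\rangle^{\otimes b}$ and $X=(ab)^{-1}\sum_{i,j}F_{ij}$. Choose phases so that $\langle\psi|\phi\rangle=\sqrt c$. For suitable unit vectors $\psi_\perp\perp\psi$ and $\phi_\perp\perp\phi$,

$$F|\psi\phi\rangle=c|\psi\phi\rangle+\sqrt{c(1-c)}\,\big(|\psi_\perp\phi\rangle+|\psi\phi_\perp\rangle\big)+(1-c)|\psi_\perp\phi_\perp\rangle .$$

Hence $X$ has mean $c$ and variance

$$\sigma^2_{a,b}=c(1-c)\Big(\frac1a+\frac1b\Big)+\frac{(1-c)^2}{ab}.\tag{S1}$$

An *edge* is a set of two positions in the block, and a *pair* is a copy of $|\psi\rangle|\phi\rangle$. A round is specified by a rate $\lambda>0$, a maximal length $r$ and a set $E$ of edges. We use two versions.

- **Version A.** Here $r=1$, and $E$ consists of the $ab$ edges joining copies of different kinds. Put $\theta=1$.
- **Version B.** Here $r$ is arbitrary, the block consists of $\tau$ pairs, and $E$ contains all $\binom{2\tau}2$ edges. Put $\theta=\tau/(2\tau-1)$.

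In both versions, $Y=|E|^{-1}\sum_{e\in E}F_e$ satisfies $Y|\Phi\rangle=(1-\theta+\theta X)|\Phi\rangle$. In version B, $Y$ commutes with every permutation of the block.

A *letter* is an ancilla with orthonormal basis $\{|{\rm blank}\rangle\}\cup\{|e\rangle:e\in E\}$. For $|\mu|\le\frac12$ define

$$L_\mu=\frac1{\sqrt2}\Big[\sqrt{1-\mu^2}\,|{\rm blank}\rangle\otimes 1+\frac1{\sqrt{|E|}}\sum_{e\in E}|e\rangle\otimes({\rm i}\mu+F_e)\Big].$$

This is an isometry because $({\rm i}\mu+F_e)^\dagger({\rm i}\mu+F_e)=1+\mu^2$. Let $L_\mu^{(k)}$ denote $k$ successive applications to the block, each producing a new letter. The *word register* is the direct sum of the spaces of $0,1,\dots,r$ letters. Define the isometry

$$W_\mu=\bigoplus_{k=0}^r\sqrt{q_k}\,L_\mu^{(k)},\qquad q_k=\frac{\lambda^k/k!}{\sum_{l=0}^r\lambda^l/l!}.$$

In version A this is Eq. (4), with $|{\rm idle}\rangle$ the empty word. Let $P$ project onto the words of length $r$, so that $W_\mu^\dagger PW_\mu=q_r$.

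**Lemma 1.** *For every real $c_0$ there is a smooth family of unitaries $G_\mu$ on the word register, independent of the unknown states, such that $|\chi_\mu\rangle=G_\mu W_\mu|\Phi\rangle$ satisfies*

$${\rm i}\partial_\mu|\chi_\mu\rangle=\frac{\theta\lambda}2\,G_\mu(1-P)W_\mu(X-c_0)|\Phi\rangle .\tag{S2}$$

*Proof.* Let $|u\rangle=|E|^{-1/2}\sum_e|e\rangle$. The derivative of a letter acts trivially on the data:

$$\partial_\mu L_\mu=|w\rangle\otimes1,\qquad |w\rangle=\frac1{\sqrt2}\Big({\rm i}|u\rangle-\frac{\mu}{\sqrt{1-\mu^2}}|{\rm blank}\rangle\Big).$$

Moreover,

$$(\langle w|\otimes1)L_\mu=\tfrac12\big[-\mu-{\rm i}({\rm i}\mu+Y)\big]=-\tfrac{\rm i}2Y.$$

Define an operator $A_\mu$ on the word register as follows. On words of length $k-1<r$, it is $k^{-1/2}$ times the sum of the $k$ ways of inserting $|w\rangle$. On words of length $r$, it is zero. Since $kq_k=\lambda q_{k-1}$, the product rule gives

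$$\partial_\mu W_\mu=\sqrt\lambda\,A_\mu W_\mu .$$

The adjoint $A_\mu^\dagger$ contracts one letter with $\langle w|$ and so replaces it by $-{\rm i}Y/2$. In version B this factor commutes with the other letters, and in version A there are no others. The $k$ contractions of $L_\mu^{(k)}$ are therefore equal, and

$$\sqrt\lambda\,A_\mu^\dagger W_\mu=-\frac{{\rm i}\lambda}2(1-P)W_\mu Y.$$

Put $y_0=1-\theta+\theta c_0$ and

$$\Gamma_\mu=\sqrt\lambda\,(A_\mu^\dagger-A_\mu)+\frac{{\rm i}\lambda}2y_0(1-P).$$

This operator is anti-Hermitian, so the solution of $\partial_\mu G_\mu=G_\mu\Gamma_\mu$ with $G_0=1$ is unitary. The two identities above give

$$\partial_\mu(G_\mu W_\mu)=-\frac{{\rm i}\lambda}2G_\mu(1-P)W_\mu(Y-y_0).$$

Applying this to $|\Phi\rangle$ proves the claim. ∎

Set $\kappa=\theta\lambda(1-q_r)/2$. By Eq. (S2), the following two quantities do not depend on $\mu$:

$$m:=\langle\chi_\mu|{\rm i}\partial_\mu\chi_\mu\rangle=\kappa(c-c_0),\qquad s:=\|\partial_\mu\chi_\mu\|^2-m^2=\kappa^2\,\frac{\sigma_{a,b}^2+q_r(c-c_0)^2}{1-q_r}.\tag{S3}$$

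To implement $W_\mu$, the machine first prepares the word register. Length $k$ has amplitude $\sqrt{q_k}$, a blank letter has amplitude $\sqrt{(1-\mu^2)/2}$, and each edge has amplitude $\sqrt{(1+\mu^2)/(2|E|)}$. It must then apply the partial swaps $({\rm i}\mu+F_e)/\sqrt{1+\mu^2}$ listed in the word, and finally $G_\mu$.

*Version A needs two registers.* One holds a spare $|\phi\rangle$, and the block passes through the other with the copies of $|\psi\rangle$ first. Controlled on the word being the edge $(i,j)$, the machine applies the partial swap to copy $i$ and the spare, and later swaps the spare with copy $j$. For every word, the discarded qudits are then in the required state and the spare is in the state $|\phi\rangle$.

A controlled partial swap costs two controlled swaps: compute the eigenvalue of $F$ into an ancilla qubit, apply the appropriate phase, and uncompute. The round thus costs $2a+b$ controlled swaps.

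*Version B needs $4r+2$ registers.* They hold $2r$ spare pairs and one passing pair. A word touches a set $T$ of at most $2r$ pairs of the block. Controlled on the word, let the first $|T|$ spares stand for the elements of $T$, in order, and apply the partial swaps to them. When a pair in $T$ passes, exchange it with the spare that stands for it. For every word, the discarded qudits are again in the required state, and all the spares end as fresh pairs.

## II. Reading the pointer

Here we compute the statistics of the final measurement. The pointer has wave function $\xi(\mu)=\sqrt{8/3}\,\cos^2(\pi\mu)$ on $[-\frac12,\frac12]$, so that $\int\xi^2=1$ and $\int\xi'^2=4\pi^2/3$. Suppose that disjoint blocks are mapped to unit vectors $\chi^{(k)}_\mu$, with $\mu$-independent parameters $m_k,s_k$ defined as in Eq. (S3). The joint state is $\Xi(\mu)=\xi(\mu)\bigotimes_k\chi^{(k)}_\mu$.

We measure the momentum $p={\rm i}\partial_\mu$, with periodic boundary conditions. For each $\mu$, the vector $(p-\sum_km_k)\Xi$ is the sum of ${\rm i}\xi'\bigotimes_k\chi^{(k)}_\mu$ and one term for each block. In the $k$th term, $\chi_\mu^{(k)}$ is replaced by $({\rm i}\partial_\mu-m_k)\chi_\mu^{(k)}$, which is orthogonal to it and has squared norm $s_k$. All these terms are mutually orthogonal, and $\int\xi\xi'=0$. Thus

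$$\langle p\rangle=\sum_km_k,\qquad{\rm Var}\,p=\frac{4\pi^2}3+\sum_ks_k.\tag{S4}$$

A pointer of $O(\log N)$ qubits suffices. In all our applications, the periodic extension of $\Xi$ is continuously differentiable, with a piecewise continuous second derivative of norm at most ${\rm poly}(N)$. Restrict $\mu$ to a uniform grid of spacing $\eta$ and replace $\partial_\mu$ by the symmetric difference quotient. Taylor's theorem and the error bound for Riemann sums show that the first two moments of $p$ change by at most $\eta\,{\rm poly}(N)$. Taking $\eta$ to be a small enough inverse power of $N$ changes each MSE below by $O(N^{-3})$.

## III. A fixed number of registers

We now combine the rounds to prove Eqs. (3) and (6).

**Theorem 1.** *For all $M\ge N$ there is a two-register machine with $v(c)\le v_{\rm op}(c)+CN^{-6/5}$ for every $c\in[0,1]$, where $C$ is an absolute constant. It uses $O(\log M)$ resettable ancilla qubits, and its only gates on the data are at most $2N+M$ controlled swaps.*

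*For $M=N$ and each fixed $r\ge1$, there is a machine with $4r+2$ registers and $v(c)\le v_{\rm op}(c)+O(N^{-1-r/(3r+2)})$, uniformly in $c$.*

*Proof.* We may assume that $N$ is large. The machine first performs $a$ ordinary swap tests. The average $c_0$ of their $\pm1$ outcomes satisfies $\mathbb E(c-c_0)^2\le1/a$. It then loads the spares, performs $n$ rounds with this $c_0$, and outputs

$$\hat c=c_0+\frac p{n\kappa}.$$

By Eqs. (S3) and (S4), this estimate is unbiased for each value of $c_0$, and

$$v(c)\le\frac{\sigma_{a,b}^2+q_r/a}{n(1-q_r)}+\frac{4\pi^2}{3n^2\kappa^2}.\tag{S5}$$

For the first statement, use version A with

$$n=\lceil N^{4/5}\rceil,\qquad a=\Big\lfloor\frac N{n+2}\Big\rfloor,\qquad b=\Big\lfloor\frac M{n+2}\Big\rfloor,\qquad\lambda=N^{-1/5}.$$

Enough copies are left for the swap tests and the spare. Both $na/N$ and $nb/M$ are $1-O(N^{-1/5})$, and $1/(1-q_1)=1+\lambda$. Each of $1/(nab)$, $\lambda/(na)$ and $1/(n\lambda)^2$ is $O(N^{-6/5})$. Inserting Eq. (S1) into Eq. (S5) gives the bound.

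The number of controlled swaps is $a+n(2a+b)\le2N+M$. The word register can be reset after each round without affecting the pointer. The word register, the pointer and $c_0$ together occupy $O(\log M)$ qubits.

For the second statement, use version B with

$$a=b=\tau=\lceil N^{r/(3r+2)}\rceil,\qquad\lambda=N^{-1/(3r+2)},\qquad n=\Big\lfloor\frac{N-2r}\tau\Big\rfloor-1 .$$

Since $q_r\le\lambda^r$, Eq. (S5) gives

$$v(c)-v_{\rm op}(c)\le\frac1N\,O\Big(\frac1\tau+\lambda^r+\frac\tau N+\frac{\tau^2}{\lambda^2N}\Big)=O\big(N^{-1-r/(3r+2)}\big).\qquad∎$$

## IV. Lower bound

This section proves Eq. (5) by bounding the Fisher information $H(c)$ of an arbitrary machine. Constants may depend on $I$.

**Theorem 2.** *Let $M=N$. There is $\alpha>0$ such that every machine with $S\le\alpha\sqrt N$ registers satisfies*

$$H(c)\le\frac N{2c(1-c)}-\alpha\,\frac{N^{2/3}}{S^{4/3}}\qquad\text{for all }c\in I.\tag{S6}$$

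*In the same range of $S$, $\Delta(S,N)\ge\alpha(SN)^{-4/3}$.*

*Proof.* We may assume that all the copies are loaded and eventually discarded. Let $|\Psi\rangle$ be the input. Let $|\Theta\rangle$ be the pure state of the ancilla and the discarded qudits before the final measurement. Expectations refer to $|\Theta\rangle$ unless indicated otherwise. For a one-qudit operator $K$, Hermitian or not, let $K_{\rm tot}$ be its sum over all qudits. Every gate commutes with $K_{\rm tot}$.

**1. Information left in the discarded copies.** We use the purification method of Ref. [17]. Let $Z=|\psi\rangle\langle\psi|+|\phi\rangle\langle\phi|$. Apply $e^{\beta Z}$ to both states and normalize them. Since $\langle\psi|Z|\phi\rangle=2\sqrt c$ and $\langle\psi|Z|\psi\rangle=\langle\phi|Z|\phi\rangle=1+c$, at $\beta=0$ we have

$$\frac{dc}{d\beta}=4c(1-c),\qquad\partial_\beta|\Theta\rangle=(Z_{\rm tot}-\langle Z_{\rm tot}\rangle)|\Theta\rangle,\qquad\|\partial_\beta\Theta\|^2=2Nc(1-c).$$

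Let $\{E_x\}$ be the measurement on the ancilla, and let $h$ be any Hermitian operator on the discarded qudits. Because $\langle E_xh\rangle$ is real, for every real $t$,

$$\partial_\beta\langle E_x\rangle=2\,{\rm Re}\,\langle\Theta|E_x|\partial_\beta\Theta+{\rm i}th\Theta\rangle .$$

By the Cauchy–Schwarz inequality, the Fisher information for $\beta$ is at most $4\|\partial_\beta\Theta+{\rm i}th\Theta\|^2$. Minimizing over $t$ gives

$$H(c)\le\frac N{2c(1-c)}-\frac D{4c^2(1-c)^2},\qquad D=\frac{|\langle[h,Z_{\rm tot}]\rangle|^2}{4\|h\Theta\|^2}.\tag{S7}$$

**2. Conservation over a segment.** Put $\ell=\lceil(S^4N)^{1/3}\rceil$, so that $S^2\le\ell\le N$. Cut the circuit into $n\le3N/\ell$ consecutive segments, each loading at most $\ell$ copies. Let $V_k$ be the isometry performed by segment $k$.

Write $K_k$ and $K_k^{\rm in}$ for the sums of $K$ over the qudits discarded and loaded in this segment. Write $K^{\rm start}$ and $K^{\rm end}$ for the sums over the qudits held at its two ends. Conservation reads

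$$K_kV_k=V_kK^{\rm in}_k+\delta(V_k),\qquad\delta(V):=VK^{\rm start}-K^{\rm end}V.$$

The map $\delta$ has norm at most $2S\|K\|$. In particular, $|\langle K_k\rangle-\langle K_k^{\rm in}\rangle_\Psi|\le2S\|K\|$.

Let a tilde denote subtraction of the mean. Left multiplication by $K_k$, right multiplication by $K_k^{\rm in}$ and the map $\delta$ commute with one another, since they act on different tensor factors. The binomial theorem therefore gives

$$\|\tilde K_k^{\,\nu}\Theta\|\le\sum_{l=0}^\nu\binom\nu l(4S\|K\|)^l\,\big\|(\tilde K_k^{\rm in})^{\nu-l}\Psi\big\|.\tag{S8}$$

As $\Psi$ is a product state, $\|(\tilde K_k^{\rm in})^\nu\Psi\|=O(\|K\|^\nu\ell^{\nu/2})$ for $\nu=1,2$. Indeed, a centered one-qudit operator maps the state of that qudit to an orthogonal vector. For $\nu=1$ this gives at most $\ell$ orthogonal terms. For $\nu=2$ it gives at most $\binom\ell2$ orthogonal terms and $\ell$ diagonal ones. Hence

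$$\|\tilde K_k^{\,\nu}\Theta\|=O(\|K\|^\nu\ell^{\nu/2}),\qquad\nu=1,2.\tag{S9}$$

Now let $Q$ be the oblique projector with $Q|\psi\rangle=|\psi\rangle$ and $Q|\phi\rangle=0$, extended by zero on the orthogonal complement of their span. Its norm is $(1-c)^{-1/2}$. Whatever the loading order, $\Psi$ is an eigenvector of $Q_k^{\rm in}$. Only the term $l=\nu$ survives in Eq. (S8), which gives the stronger estimate

$$\|\tilde Q_k^{\,\nu}\Theta\|=O(S^\nu),\qquad\nu=1,2.\tag{S10}$$

**3. Choice of $h$.** Let $B=\sum_k\tilde Q_k^2$ and $h=\omega B+\bar\omega B^\dagger$. Choose the phase $\omega$ so that $|\langle[h,Z_{\rm tot}]\rangle|=2|\langle[B,Z_{\rm tot}]\rangle|$. With $R=[Q,Z]$,

$$[B,Z_{\rm tot}]=[Q,R]_{\rm tot}+2\sum_kR_k\tilde Q_k .$$

We have $[Q,R]=QZ+ZQ-2QZQ$, together with $QZ|\psi\rangle=|\psi\rangle$ and $QZ|\phi\rangle=\sqrt c\,|\psi\rangle$. It follows that $[Q,R]$ has mean $c$ in both $|\psi\rangle$ and $|\phi\rangle$. By conservation, the first term has mean exactly $2Nc$.

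For the other terms, $\langle\tilde Q_k\rangle=0$ and Eqs. (S9) and (S10) give

$$|\langle R_k\tilde Q_k\rangle|\le\|\tilde R_k^\dagger\Theta\|\,\|\tilde Q_k\Theta\|=O(S\sqrt\ell).$$

Their sum is $O(NS/\sqrt\ell)=O(\alpha^{1/3}N)$. For small enough $\alpha$, therefore,

$$|\langle[B,Z_{\rm tot}]\rangle|\ge Nc.$$

Next, $\|B\Theta\|=O(nS^2)$ by Eq. (S10). Operators from different segments commute, so

$$\|B^\dagger\Theta\|^2=\|B\Theta\|^2+\sum_k\big\langle[\tilde Q_k^2,\tilde Q_k^{\dagger2}]\big\rangle\le\|B\Theta\|^2+\sum_k\|\tilde Q_k^{\dagger2}\Theta\|^2 .$$

By Eq. (S9) and the choice of $\ell$, this yields $\|h\Theta\|^2=O(n^2S^4+n\ell^2)=O(N\ell)$. Thus $D\ge\gamma N/\ell$, where $\gamma>0$ depends only on $I$. Together with Eq. (S7), this proves Eq. (S6).

**4. Arbitrary estimators.** Let $f$ be a prior density and let $g(c)=c(1-c)$. Assume that $gf$ is continuously differentiable and vanishes at the ends of its support. The weighted van Trees inequality [18] states that every estimator satisfies

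$$\int fv\ \ge\ \frac{(\int gf)^2}{\int g^2Hf+\int[(gf)']^2/f}.$$

Take $f$ to be a squared sine supported on $I$, and write $\bar g=\int gf$. By Eq. (S7), the denominator is at most $N\bar g/2-\gamma N/(4\ell)+O(1)$. Since $N/\ell\ge\alpha^{-4/3}/2$, for small $\alpha$ the last term is at most half the size of the middle one. Then

$$\int fv\ge\frac{2\bar g}N+\frac\gamma{2N\ell}.$$

The first term on the right is $\int fv_{\rm op}$. This proves the bound on $\Delta$, after decreasing $\alpha$ if necessary. ∎

Step 4 also applies to the Haar prior $f(c)=(d-1)(1-c)^{d-2}$, using $D\ge0$ outside $I$. The constants then depend on $d$.

The same proof gives the entry for groups in Table I. Suppose that the data registers are emptied after every group of at most $S$ copies, and take the groups as the segments. Then $\delta=0$, so $\tilde Q_k\Theta=0$, $\langle[B,Z_{\rm tot}]\rangle=2Nc$ and $\|h\Theta\|^2=O(NS)$. Hence $D=\Omega(N/S)$, and the excess is $\Omega(1/(SN))$ for $S\le\alpha N$. Averaging $X$ over the groups attains this order, by Eq. (S1).

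## V. Attaining the lower bound

This section proves Eq. (7). We describe a virtual machine that holds many copies, show that its memory has small total spin, and compress that memory into $S$ registers.

**Theorem 3.** *There is $C$, depending only on $I$, such that $\Delta(S,N)\le C(SN)^{-4/3}\log N$ whenever $C\log N\le S\le\sqrt N$.*

Identify the span of the two states with $\mathbb C^2$. Below, $K$ denotes the spin component along an arbitrary fixed axis, and $\bar k$ is its mean in one fresh pair. The mean spin vector of a pair has length $\sqrt c$, so $|\bar k|\le\sqrt c$. An event is *typical* if it fails with probability $O(N^{-12})$.

We use Hoeffding's inequality [19]: a sum of $t$ variables in $[-1,1]$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2t)}$. This holds both for independent variables and for samples drawn without replacement. The constants in our deviation bounds are taken large enough to allow a union bound over $O(\log N)$ events.

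**Lemma 2.** *Let $t$ pairs be in a state that is invariant under permutations of the pairs. Suppose that their total $K$ has the same distribution as for $t$ fresh pairs. Then the total $K$ of any fixed $t'$ of them is typically $t'\bar k+O(\sqrt{t\log N})$.*

*Proof.* Measure $K$ on each pair. The sum of all the outcomes is typically $t\bar k+O(\sqrt{t\log N})$. Given the multiset of outcomes, those in the chosen subset form a sample without replacement. Apply Hoeffding's inequality again. ∎

*Proof of Theorem 3.* Set

$$j=\lfloor S/2\rfloor-1,\qquad r=\Big\lfloor\frac{\varepsilon S^2}{\log N}\Big\rfloor,\qquad\lambda=\frac r6,\qquad n=\lceil(N/r)^{2/3}\rceil .$$

We choose $\varepsilon$ small, depending on $I$, and then $C$ large. In particular, $q_r\le(e\lambda/r)^r\le2^{-r}\le N^{-3}$.

**1. The virtual machine.** Its memory contains an ancilla, any number of qubits, and a frame register $L^2({\rm SU}(2))$, as in Ref. [20]. Rotations act trivially on the ancilla and by left translation on the frame. The frame starts in the constant function, which has spin zero.

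Controlled on the frame value $U$, the machine can absorb a qubit by measuring it in a basis $\{U|x\rangle\}$, recording $x$ in the ancilla. It can also create a qubit in a state $U|y\rangle$, with $|y\rangle$ specified by the ancilla. Both operations are isometries that commute with rotations. Two created qubits in a product state form a *dummy pair*. Its mean spin relative to the frame can be any vector in the unit ball.

Let $\tau$ and $\kappa$ be the parameters of the rounds in stage 3 below. To *couple directly* $t$ stored fresh pairs means to apply $\exp[-{\rm i}\mu\kappa(t/\tau)X]$ to them. In the notation of Eq. (S3), this gives $m=\kappa tc/\tau$ and $s=\kappa^2t^2\sigma_{t,t}^2/\tau^2$.

The machine runs in five stages. After stage 0, each step loads one pair and emits two qubits.

- **Stage 0.** Load $j$ pairs and couple them directly. They stay idle in the memory from then on.
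- **Stage 1.** Load batches of $1,2,4,\dots$ pairs, ending with a batch whose size lies in $[r,2r)$. For each pair loaded, emit a dummy pair whose mean spin is the current estimate, initially zero. When a batch is complete, couple it directly and then measure its pairs along the three frame axes in turn. The vector of the three averages, projected onto the unit ball, is the new estimate. Batches of fewer than three pairs leave the estimate unchanged.
- **Stage 2.** Load $2r$ spare pairs, emitting dummy pairs with the last estimate.
- **Stage 3.** Let $N_0\le j+6r$ be the number of pairs loaded so far. Perform $n$ rounds of version B with $c_0=0$ and $\tau=\lfloor(N-N_0)/n\rfloor$.
- **Stage 4.** Couple the spares directly, which is possible because they are fresh. Measure the pointer.

**2. Its error.** The number of pairs used is $N'=N_0+n\tau>N-n$, and they form $n+O(\log N)$ blocks. Measuring a batch after it has been coupled does not affect the statistics of the pointer. By Eq. (S4), the estimate $\hat c=\tau p/(\kappa N')$ is unbiased.

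We have $t^2\sigma^2_{t,t}=2tc(1-c)+(1-c)^2$ and $\kappa\ge r/48$. The variance of $\hat c$ is therefore at most

$$\frac{2c(1-c)}{N'}+O\Big(\frac{n+\log N}{N^2}+\frac1{n^2r^2}+q_r\Big)\le v_{\rm op}(c)+O\Big(\frac1{N^{4/3}r^{2/3}}+\frac{\log N}{N^2}\Big).$$

For $S\le\sqrt N$ the excess is $O((SN)^{-4/3}\log N)$. Clipping $\hat c$ to $[0,1]$ does not increase the error.

**3. The spin of its memory.** We show that after any given step, and for any given axis, the memory typically has $|K|\le j$. Components along one axis on different subsystems commute, so their bounds can be combined by a union bound.

Direct coupling conserves spin. The idle pairs therefore typically contribute at most $j\sqrt c+O(\sqrt{j\log N})$ in absolute value. Let $K_{\rm rest}$ be the contribution of the remaining memory. We claim that typically

$$K_{\rm rest}=O(\sqrt{r\log N}).\tag{S11}$$

Consider first a time $t\le6r$ steps into stages 1 and 2. The remaining memory started with spin zero. If $K_{\rm out}$ refers to the emitted qubits, then $K_{\rm rest}+K_{\rm out}$ is distributed as for $t$ fresh pairs. It is thus typically $t\bar k+O(\sqrt{r\log N})$.

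Each directly coupled batch satisfies the hypotheses of Lemma 2. For every frame value, a batch of size $2^l$ therefore typically estimates the mean spin to within $O(\sqrt{2^{-l}\log N})$. That estimate is used for at most $2^{l+1}$ dummy pairs. Summing over $l$, the accumulated error in the mean spin of the dummy pairs is $O(\sqrt{r\log N})$. Given the frame value and the measurement records, the emitted qubits are in a product state. Hence $K_{\rm out}$ is also typically $t\bar k+O(\sqrt{r\log N})$, and Eq. (S11) follows for these stages.

At the end of stage 2, $K_{\rm rest}$ is the sum of the contributions of the frame and of $2r$ fresh pairs. The frame therefore typically contributes $-2r\bar k+O(\sqrt{r\log N})$. It is never touched again.

Now consider a time within a round of stage 3, and condition on $\mu$ and on the set $T$ of pairs touched by the word. The distribution of the word is invariant under permutations of $T$, and partial swaps conserve spin. The $|T|\le2r$ processed spares thus satisfy the hypotheses of Lemma 2. Those not yet released form a subset determined by $T$ and the time, and all the other spares are fresh. The spares together typically contribute $2r\bar k+O(\sqrt{r\log N})$. Adding the contribution of the frame gives Eq. (S11) in stage 3. Stage 4 conserves the spin of the memory.

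We conclude that typically

$$|K|\le j\sqrt c+O(\sqrt{j\log N})+O(\sqrt\varepsilon\,S)\le j.$$

The last inequality holds because $\max I<1$, $\varepsilon$ is small and $S\ge C\log N$.

It remains to pass from components to total spin. The memory has integer spin, since qubits are loaded and emitted in twos. On a sector of integer spin $J>j$, Schur's lemma shows that the projector onto $|K|>j$, averaged over all axes, equals

$$\frac{2J-2j}{2J+1}\ge\frac2{2j+3}.$$

After each step, the total spin therefore exceeds $j$ with probability $O(N^{-11})$.

**4. Compression.** After each step, insert the projection of the memory onto integer spins at most $j$. There are at most $N$ steps, so the final vector changes by $O(N^{-4})$ in norm.

With the discrete pointer of Sec. II, the projected memory is finite dimensional. Every integer spin up to $j$ occurs in $(\mathbb C^2)^{\otimes2j}$. The projected memory therefore embeds isometrically into $2j$ qubits and an ancilla that carries the multiplicities. The embedding can be chosen to commute with rotations and to leave the pointer unchanged.

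Under these embeddings, stage 0 is an invariant isometry on the first $2j$ qubits loaded and the ancilla. Each later step, followed by its projection, is an invariant contraction $\Lambda$ on $2j+2\le S$ qubits and the ancilla. Using a fresh flag qubit, replace each such map by the invariant unitary

$$\begin{pmatrix}\Lambda&\sqrt{1-\Lambda\Lambda^\dagger}\\ \sqrt{1-\Lambda^\dagger\Lambda}&-\Lambda^\dagger\end{pmatrix}.$$

The branch in which no flag is raised reproduces the projected evolution. The distribution of the clipped estimate is thus within $O(N^{-4})$ in total variation of that of the virtual machine, and the MSE changes by $O(N^{-4})$.

Finally, these unitaries define gates in every dimension. The group algebra of the permutations is a direct sum of matrix blocks labelled by Young diagrams. By Schur–Weyl duality, an invariant unitary on qubits and ancilla specifies a unitary on each block with at most two rows, tensored with the ancilla. Extending it by the identity on the other blocks gives a unitary of the form $\sum_\sigma A_\sigma\otimes U_\sigma$ for every $d$. On copies drawn from the span of $|\psi\rangle$ and $|\phi\rangle$, it acts exactly as it does on qubits. The result is a machine with at most $S$ registers and the required error. ∎
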